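# On Stable Connectivity of the MPCC Feasible Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when the feasible set of a mathematical program with complementarity constraints (MPCC) stays locally connected, locally simply connected, and so on, under $C^1$-perturbations. The answer is a chain of constraint qualifications $\mathrm{MFC}_q$, $q=0,1,2,\dots$, which leads from Mordukhovich's criterion for metric regularity to the Mangasarian-Fromovitz Condition (MFC) of Jongen, Rückmann and Shikhman. For $C^1$ data, $\mathrm{MFC}_q$ holds at a feasible point if and only if, around all nearby data and feasible points, the perturbed feasible sets are nonempty and locally $(q-1)$-connected, uniformly in the perturbation. It is also equivalent to metric regularity for continuous families over a metrizable space of covering dimension $q$, and we compute the exact modulus. For $k$ constraints in $n\ge k$ variables the chain reaches MFC at $q=\lfloor\min\{k,n-k+1\}/2\rfloor$, and in general not earlier.

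**Keywords**: Complementarity constraints, Stability, Mangasarian-Fromovitz Condition, Metric regularity, Local connectivity, Covering dimension.

## 1 Introduction

Let $1\le k\le n$ and $F=(F_{j,i})_{j=1,2,\ i=1,\dots,k}\in C^1(\mathbb R^n,\mathbb R^{2k})$. Our object is the feasible set of the problem

$$\text{MPCC:}\quad \min f(x)\ \text{ s.t. }\ x\in M[F]:=\{x\in\mathbb R^n\mid G_F(x)=0\},$$

where

$$G_F(x):=\big(\min\{F_{1,i}(x),F_{2,i}(x)\}\big)_{i=1,\dots,k}.$$

Perturbations of $F$ are measured by $\|H\|_{C^1}:=\sup_x(\|H(x)\|+\|DH(x)\|)$. We write $U_\delta(F)$ for the metric space of all $C^1$-maps $\tilde F$ with $\|\tilde F-F\|_{C^1}<\delta$.

In nonlinear programming, the Mangasarian-Fromovitz Constraint Qualification governs both metric regularity [15] and topological stability of the feasible set [6]. Jongen, Rückmann and Shikhman [8] found that these two properties differ for MPCC. They introduced MFC and proved that a strong version of it preserves the local homeomorphism type of $M[F]$ (see also [3, 17]). They also gave a metrically regular feasible set, a "four-star", which breaks into two components under arbitrarily small perturbations.

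This example raises the question of the present paper. *Which first-order condition keeps the feasible set from breaking apart and, more generally, from acquiring small holes up to a given dimension?*

Throughout, $q\in\{0,1,2,\dots,\infty\}$. The closed unit ball of $\mathbb R^p$ is $\mathbb B^p$ and its boundary is $\mathbb S^{p-1}$. In particular, $\mathbb B^0$ is a point and $\mathbb S^{-1}=\emptyset$.

**Definition 1.1 ($q$-stability)** A pair $(F',x')$ with $x'\in M[F']$ has the *$q$-filling property* if for every neighborhood $W$ of $x'$ there are a neighborhood $W'\subset W$ of $x'$ and $\delta'>0$ such that the following holds. For all $\tilde F\in U_{\delta'}(F')$ and all integers $0\le p\le q$, every continuous map $\mathbb S^{p-1}\to M[\tilde F]\cap W'$ extends to a continuous map $\mathbb B^p\to M[\tilde F]\cap W$.

The set $M[F]$ is *$q$-stable* at $\bar x\in M[F]$ if, for some $\delta>0$, all pairs $(F',x')$ with $F'\in U_\delta(F)$, $x'\in M[F']$ and $\|x'-\bar x\|<\delta$ have the $q$-filling property.

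Thus $0$-stability says that feasible points near $\bar x$ do not disappear. Under $1$-stability, in addition, close feasible points are joined by feasible paths of small diameter. Under $2$-stability, small feasible loops also bound small feasible discs. These are lower semicontinuity and equi-local connectivity in the sense of Michael [12].

The metric counterpart asks for an error bound that is realized continuously in a parameter.

**Definition 1.2 ($T$-regularity)** Let $T$ be a nonempty metrizable space. The constraints are *$T$-regular* at $\bar x\in M[F]$ with constant $L>0$ if there is $\delta>0$ with the following property. For all continuous maps $T\ni t\mapsto F^t\in U_\delta(F)$ and $x:T\to B(\bar x,\delta)$ there is a continuous $\hat x:T\to\mathbb R^n$ with

$$\hat x(t)\in M[F^t],\qquad \|\hat x(t)-x(t)\|\le L\,\|G_{F^t}(x(t))\|\qquad\text{for all }t\in T. \tag{1}$$

The infimum of these constants is $\operatorname{reg}_T(\bar x)$, where $\inf\emptyset=\infty$.

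Note that (1) forces $\hat x(t)=x(t)$ wherever $x(t)$ is already feasible.

For $\lambda=(\lambda_{j,i})\in\mathbb R^{2k}$ we put $y(\lambda):=(\lambda_{1,i}+\lambda_{2,i})_{i=1,\dots,k}$ and

$$P(\lambda):=\{i\mid \lambda_{1,i}>0,\ \lambda_{2,i}>0\}.$$

We use the closed cones

$$\Lambda_q:=\{\lambda\mid \lambda_{1,i}\lambda_{2,i}\ge0\text{ for all }i,\ |P(\lambda)|\le q\},$$

$$\Lambda_q(\bar x):=\{\lambda\in\Lambda_q\mid \lambda_{j,i}F_{j,i}(\bar x)=0\text{ for all }j,i\}.$$

On $\Lambda_q$ we have $\|\lambda\|\le\|y(\lambda)\|$. A nonzero $\lambda\in\Lambda_\infty(\bar x)$ with $DF(\bar x)^T\lambda=0$ is called an *abnormal multiplier*.

**Definition 1.3 ($\mathrm{MFC}_q$)** The condition $\mathrm{MFC}_q$ holds at $\bar x\in M[F]$ if $\Lambda_q(\bar x)$ contains no abnormal multiplier. Equivalently,

$$\sigma_q(\bar x):=\min\{\|DF(\bar x)^T\lambda\|\mid \lambda\in\Lambda_q(\bar x),\ \|y(\lambda)\|=1\}>0.$$

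Our main results, Theorems 4.1 and 4.2, need no assumption beyond $F\in C^1$. At every feasible point, and for every nonempty metrizable $T$ of covering dimension $q$,

$$q\text{-stability}\iff \mathrm{MFC}_q\iff T\text{-regularity},\qquad\qquad \operatorname{reg}_T(\bar x)=\frac1{\sigma_q(\bar x)}.$$

In particular, the modulus depends on the parameter space only through its dimension.

Earlier results concern the two ends of the chain. If $T$ is a point, the second equivalence and the formula are a form of Mordukhovich's criterion [13, 16]. At the other end, full-rank conditions on Clarke's Jacobian are used in [3, 8] to obtain Lipschitz manifolds, and in [11] to approximate Lipschitz maps by fibrations. For $n=k$ the two ends coincide, which is essentially the theorem of Dontchev and Rockafellar [2] for complementarity problems. To our knowledge, the conditions in between have not been considered.

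Several ideas are borrowed. The number of biactive multiplier pairs of one sign enters the Morse index of a nondegenerate C-stationary point in [9, 14]. Those papers assume the Linear Independence Constraint Qualification, which excludes abnormal multipliers. The cones $\Lambda_q$ are analogous to the truncated microsupport of sheaf theory [10], which filters conormal directions by cohomological degree. The iteration in Section 3 is of Lyusternik-Graves type (cf. [7]), and its directions are glued as in the pseudo-gradient construction of [1].

In Section 2 we compare the conditions $\mathrm{MFC}_q$ and determine the length of the chain. Section 3 proves sufficiency and derives two global statements, one for affine data and one for compact feasible sets. Section 4 proves necessity.

Vector norms are Euclidean and matrix norms are operator norms. The open ball is $B(x,\delta)$, and $K_\delta:=\{x\mid \operatorname{dist}(x,K)<\delta\}$. We write $a^\pm:=\max\{\pm a,0\}$ for real $a$, and $1/0:=\infty$. An index $(j,i)$ is *active* at $\bar x$ if $F_{j,i}(\bar x)=0$. We often use the inequality $\|G_F(x)-G_{F'}(x')\|\le\|F(x)-F'(x')\|$.

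## 2 Relations between the conditions and examples

Clearly $\sigma_0\ge\sigma_1\ge\dots\ge\sigma_\infty$, so $\mathrm{MFC}_{q+1}$ implies $\mathrm{MFC}_q$. Each $\sigma_q$ is lower semicontinuous on $M[F]$, because $\Lambda_q(x)\subset\Lambda_q(\bar x)$ for feasible $x$ near $\bar x$.

Let $C_i(\bar x):=\operatorname{conv}\{\nabla F_{j,i}(\bar x)\mid F_{j,i}(\bar x)=0\}$. Following [8], MFC holds at $\bar x$ if $w_1,\dots,w_k$ are linearly independent for every choice of $w_i\in C_i(\bar x)$. Further, put

$$\Omega:=\{a\in\mathbb R^{2k}\mid\min\{a_{1,i},a_{2,i}\}=0\text{ for all }i\}.$$

By metric regularity we always mean that of the multivalued map $x\mapsto F(x)-\Omega$ at $(\bar x,0)$. Thus all $2k$ functions may be shifted independently.

**Proposition 2.1 (Ends of the chain)** *$\mathrm{MFC}_0$ is equivalent to metric regularity, and $\mathrm{MFC}_\infty$ is equivalent to MFC.*

**Proof.** The limiting normal cone to $\Omega$ at $F(\bar x)$ consists of those $\lambda$, supported on active indices, for which each pair $(\lambda_{1,i},\lambda_{2,i})$ has two negative entries or a zero entry (cf. [8]). This is $\Lambda_0(\bar x)$. The first claim is therefore Mordukhovich's criterion [16, Example 9.44].

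For fixed $y\in\mathbb R^k$, the vectors $DF(\bar x)^T\lambda$ with $\lambda\in\Lambda_\infty(\bar x)$ and $y(\lambda)=y$ are exactly the sums $\sum_i y_iw_i$ with $w_i\in C_i(\bar x)$. This gives the second claim. □

**Example 2.1 (3D, $\mathrm{MFC}_0$ without $\mathrm{MFC}_1$: the four-star)** The four-star of [8, Example 2.2] is given by

$$\min\{x_1,x_2\}=0,\qquad\min\{x_1+x_2-\sqrt2x_3,\ x_1+x_2+\sqrt2x_3\}=0.$$

Its abnormal multipliers at $0$ consist of the pairs $c(2,2)$ and $c(-1,-1)$ with $c\neq0$. Exactly one pair is positive. Hence $\mathrm{MFC}_0$ holds and $\mathrm{MFC}_1$ fails. By the results below, the set cannot disappear, but it can be disconnected locally. Feasibility can be restored with a linear error bound point by point, but not continuously along every path of parameters. □

The next lemma selects a convenient abnormal multiplier. Put $I(\lambda):=P(\lambda)\cup P(-\lambda)$. Given $\lambda\in\Lambda_\infty(\bar x)$, we choose a set $J(\lambda)$ of active indices that contains the support of $\lambda$ and consists of

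- both indices $(1,i),(2,i)$ for each $i\in I(\lambda)$,
- exactly one index $(j,i)$ for each $i\notin I(\lambda)$.

This is possible because $\lambda_{1,i}\lambda_{2,i}=0$ for $i\notin I(\lambda)$. We have $|J(\lambda)|=k+|I(\lambda)|$.

**Lemma 2.1 (Reduced multipliers)** *If $\mathrm{MFC}_q$ fails at $\bar x$, then there is an abnormal multiplier $\lambda\in\Lambda_q(\bar x)$ such that either $I(\lambda)=\emptyset$, or the gradients $\nabla F_{j,i}(\bar x)$, $(j,i)\in J(\lambda)$, have rank $k+|I(\lambda)|-1$.*

**Proof.** Take an abnormal $\lambda\in\Lambda_q(\bar x)$ for which $|I(\lambda)|$ is minimal. Suppose that $i_0\in I(\lambda)$ and that the rank is smaller than asserted. Then some $\mu$, supported on $J(\lambda)$ and linearly independent of $\lambda$, satisfies $DF(\bar x)^T\mu=0$. After adding a multiple of $\lambda$ we may assume $\mu_{1,i_0}=0$.

Let $s\in(0,1]$ be the first value at which $\lambda^s:=(1-s)\lambda+s\mu$ has a zero entry in a pair $i\in I(\lambda)$. No entry of these pairs has changed its sign, and every other pair has at most one nonzero entry. Moreover, $\lambda^s\ne0$. So $\lambda^s$ is an abnormal multiplier with $P(\lambda^s)\subset P(\lambda)$ and $I(\lambda^s)\subsetneq I(\lambda)$. This contradicts minimality. □

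**Theorem 2.1 (Length of the chain)** *Let $q^*:=\lfloor\min\{k,\,n-k+1\}/2\rfloor$.*

*(a) At every feasible point, $\sigma_{q^*}=\sigma_\infty$. In particular, $\mathrm{MFC}_{q^*}$ is equivalent to MFC.*

*(b) For $q<q^*$, the feasible points at which $\mathrm{MFC}_q$ holds and MFC fails lie in a finite union of $C^1$-submanifolds of dimension $n-k-2q-1$.*

**Proof.** (a) Suppose that MFC fails at $\bar x$, and take $\lambda$ from Lemma 2.1 with $q=\infty$. The rank in that lemma is at most $n$, so

$$|P(\lambda)|+|P(-\lambda)|=|I(\lambda)|\le\min\{k,n-k+1\}.$$

Hence $\lambda$ or $-\lambda$ belongs to $\Lambda_{q^*}(\bar x)$, and $\mathrm{MFC}_{q^*}$ fails.

Now let $\bar x$ be any feasible point and let $\lambda$ attain $\sigma_\infty(\bar x)$. Put $y:=y(\lambda)$, $w:=DF(\bar x)^T\lambda$ and $\tilde F_{j,i}(x):=F_{j,i}(x)-y_iw^T(x-\bar x)$. Then $\tilde F(\bar x)=F(\bar x)$ and

$$D\tilde F(\bar x)^T\mu=DF(\bar x)^T\mu-\big(y^Ty(\mu)\big)w\qquad\text{for all }\mu.$$

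Thus $\lambda$ is abnormal for $\tilde F$. By the first part, $\tilde F$ has an abnormal multiplier $\mu\in\Lambda_{q^*}(\bar x)$, which we normalize by $\|y(\mu)\|=1$. Then $\|DF(\bar x)^T\mu\|\le\|w\|=\sigma_\infty(\bar x)$, which proves (a).

(b) At such a point, take $\lambda$ from Lemma 2.1 applied to $\mathrm{MFC}_\infty$. Since $\mathrm{MFC}_q$ holds, both $P(\lambda)$ and $P(-\lambda)$ have at least $q+1$ elements. Hence there are $k+2q+1$ active indices with linearly independent gradients. For each of the finitely many sets of $k+2q+1$ indices, the points where the corresponding functions vanish and have independent gradients form a $C^1$-submanifold of the stated dimension. □

The following example shows that all steps of the chain below $q^*$ are strict, and that the dimension in (b) is attained.

**Example 2.2 ($\mathrm{MFC}_q$ without $\mathrm{MFC}_{q+1}$: cone $\to\mathbb S^q\times\mathbb R^{n-k-q}$)** Let $0\le q<q^*$ and $b:=2q+2$. Put $\varepsilon_i:=1$ for $i\le q+1$ and $\varepsilon_i:=-1$ for $q+1<i\le b$. With $H:=\{u\in\mathbb R^b\mid\sum_i\varepsilon_iu_i=0\}$, identify $\mathbb R^n$ with $H\times\mathbb R^k\times\mathbb R^{n-k-2q-1}$ and write $x=(u,z,v)$. Define

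$$(F_{1,i},F_{2,i}):=(u_i+z_i,\ u_i-z_i)\ \text{ for } i\le b,\qquad (F_{1,i},F_{2,i}):=(z_i,\ 1)\ \text{ for } i>b.$$

At each point $(0,0,v)$, the abnormal multipliers are given by $\lambda_{1,i}=\lambda_{2,i}=c\,\varepsilon_i$ for $i\le b$, with $c\ne0$ and all other entries zero. Each has exactly $q+1$ positive pairs. So $\mathrm{MFC}_q$ holds and $\mathrm{MFC}_{q+1}$ fails.

The feasible set is homeomorphic to the cone $\{z\in\mathbb R^b\mid\sum_i\varepsilon_i|z_i|=0\}\times\mathbb R^{n-k-2q-1}$. Subtracting $s>0$ from $F_{1,1}$ and $F_{2,1}$ turns the equation into $\sum_i\varepsilon_i|z_i|=-s$. The feasible set then becomes homeomorphic to $\mathbb S^q\times\mathbb R^{n-k-q}$. □

## 3 Sufficiency part

We will reduce the residual $\|G_{F^t}(x(t))\|$ simultaneously for all $t$. If the $i$-th residual is positive, it suffices to lower one of the two functions $F_{1,i}$ and $F_{2,i}$. The appropriate choice changes with $t$, and during a change we have to lower a convex combination of both. The key point is that, on a space of dimension $q$, at most $q$ of these changes need to take place at the same parameter.

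We use the following classical facts on the covering dimension.

**Theorem 3.1 (Alexandroff's theorem and subspace theorem, cf. [4])** *Let $T$ be metrizable and let $q$ be finite. Then $\dim T\le q$ if and only if every continuous map from a closed subset of $T$ to $\mathbb S^q$ extends continuously to $T$. Moreover, $\dim T'\le\dim T$ for every subspace $T'\subset T$, and $\dim\mathbb B^p=p$.*

**Lemma 3.1 (Few simultaneous changes)** *Let $T$ be metrizable with $\dim T\le q$, and let $d:T\to\mathbb R^k$ be continuous. Then there is a continuous $\theta:T\to[0,1]^k$ such that for all $t$:*

*(i) $\theta_i(t)=1$ if $d_i(t)\le-1$, and $\theta_i(t)=0$ if $d_i(t)\ge1$;*

*(ii) at most $q$ of the numbers $\theta_i(t)$ lie in $(0,1)$.*

**Proof.** Start with $\theta_i:=\min\{1,(1-d_i)^+/2\}$, which satisfies (i). If $q\ge k$, we are done. Otherwise we treat the sets $I\subset\{1,\dots,k\}$ with $|I|=q+1$ one after another.

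Let $Z_I$ be the closed set on which the current map $\theta_I=(\theta_i)_{i\in I}$ takes values in the boundary of the cube $[0,1]^I$. This boundary is homeomorphic to $\mathbb S^q$. By Theorem 3.1, the restriction of $\theta_I$ to $Z_I$ extends to a continuous map from $T$ into the boundary. Replace $\theta_I$ by this extension.

Such a step never alters a value $\theta_i(t)\in\{0,1\}$, because $i\in I$ then implies $t\in Z_I$. Hence (i) is preserved. At the end, for every $t$, each set of $q+1$ indices contains an $i$ with $\theta_i(t)\in\{0,1\}$. This is (ii). □

**Theorem 3.2 (Continuous restoration of feasibility under $\mathrm{MFC}_q$)** *Let $K\subset M[F]$ be nonempty and compact, and let $0<\sigma<\sigma_q(x)$ for all $x\in K$. Then there is $\delta>0$ with the following property. For every metrizable $T$ with $\dim T\le q$ and all continuous maps $t\mapsto F^t\in U_\delta(F)$ and $x:T\to K_\delta$, there is a continuous $\hat x$ satisfying (1) with $L=1/\sigma$.*

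**Proof.** *Step 1: Choice of constants.* We claim that for some $\rho\in(0,1]$,

$$\|D\tilde F(z)^T\lambda\|\ge(\sigma+4\rho)\|y(\lambda)\| \tag{2}$$

whenever $\tilde F\in U_\rho(F)$, $z\in K_\rho$, $\lambda\in\Lambda_q$, and $\lambda_{j,i}=0$ for all indices with $\tilde F_{j,i}(z)>G_{\tilde F}(z)_i+\rho$.

Otherwise take counterexamples with $\rho\to0$ and $\|y(\lambda)\|=1$. Along a subsequence, $z\to\bar z\in K$ and $\lambda\to\bar\lambda\in\Lambda_q$. If $F_{j,i}(\bar z)>0$, then eventually $\lambda_{j,i}=0$. So $\bar\lambda\in\Lambda_q(\bar z)$ and $\sigma_q(\bar z)\le\sigma$, a contradiction.

Choose $\kappa>\max\{1,\sigma\}$ such that $\|D\tilde F\|\le\kappa$ on $K_\rho$ for all $\tilde F\in U_\rho(F)$. Put $\tau:=\rho/\kappa^2$. Then $\tau$, $\tau\kappa$ and $\tau\sigma$ are all less than $1$. By uniform continuity of $DF$ on $K_\rho$, there is $\delta_0\in(0,\rho/4]$ such that

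$$\|\tilde F(z+h)-\tilde F(z)-D\tilde F(z)h\|\le\rho\|h\| \tag{3}$$

for all $\tilde F\in U_{\delta_0}(F)$, $z\in K_{\delta_0}$ and $\|h\|\le\delta_0$.

In Steps 2 and 3 we assume that $t\mapsto F^t\in U_{\delta_0}(F)$ and $x:T\to K_{\delta_0}$ are continuous, and that $r(t):=G_{F^t}(x(t))$ satisfies $\|r(t)\|\le\delta_0$. We construct a continuous $h:T\to\mathbb R^n$ with

$$\|h(t)\|\le\tau\|r(t)\|,\qquad\|G_{F^t}(x(t)+h(t))\|\le(1-\tau\sigma)\|r(t)\|. \tag{4}$$

*Step 2: A continuous direction.* The maps $a(t):=F^t(x(t))$ and $A(t):=DF^t(x(t))$ are continuous. The open set $T_0:=\{t\mid r(t)\ne0\}$ has dimension at most $q$. On $T_0$ put

$$\eta(t):=\rho\tau\|r(t)\|/\sqrt k\in(0,\rho].$$

Apply Lemma 3.1 on $T_0$ to $d_i:=(a_{1,i}-a_{2,i})/\eta$, and set $\theta_{1,i}:=\theta_i$, $\theta_{2,i}:=1-\theta_i$. By (i),

$$\theta_{j,i}(t)>0\quad\Longrightarrow\quad a_{j,i}(t)\le r_i(t)+\eta(t). \tag{5}$$

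For $t\in T_0$, let $\Gamma(t)$ be the set of all $\omega\in[0,1]^{2k}$ with $\omega_{1,i}+\omega_{2,i}=1$ for all $i$ and

$$\omega_{j,i}=0\ \text{ if }a_{j,i}(t)>r_i(t)+\rho,\qquad\qquad\omega_{j,i}=\theta_{j,i}(t)\ \text{ if }r_i(t)>0.$$

This set is compact and convex, and by (5) it contains $(\theta_{j,i}(t))$. Each of the two restrictions is imposed on an open set of parameters, so $\Gamma$ has a closed graph over $T_0$.

Put $\lambda(t,\omega):=(r_i(t)\,\omega_{j,i})_{j,i}$. For $\omega\in\Gamma(t)$ we have $y(\lambda(t,\omega))=r(t)$. A pair of $\lambda(t,\omega)$ is positive only if $r_i(t)>0$ and $0<\theta_i(t)<1$. Hence $\lambda(t,\omega)\in\Lambda_q$ by (ii).

By (2), the compact convex set $\{A(t)^T\lambda(t,\omega)\mid\omega\in\Gamma(t)\}$ has distance at least $(\sigma+4\rho)\|r(t)\|$ from the origin. If $\xi$ is its point of least norm, then $v:=-\xi/\|\xi\|$ satisfies

$$\lambda(t,\omega)^TA(t)v<-(\sigma+3\rho)\|r(t)\|\qquad\text{for all }\omega\in\Gamma(t). \tag{6}$$

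Since $\Gamma$ has a closed graph and takes its values in a fixed compact set, the same $v$ satisfies (6) at all nearby parameters. For fixed $t$, the solutions $v$ of (6) form a convex set. A locally finite partition of unity on the metrizable space $T_0$ therefore gives a continuous $v:T_0\to\mathbb B^n$ satisfying (6) at every $t$.

Define $h:=\tau\|r\|v$ on $T_0$ and $h:=0$ elsewhere. Then $\|h\|\le\tau\|r\|$, and so $h$ is continuous on $T$.

*Step 3: Decrease of the residual.* Fix $t\in T_0$ and drop it from the notation. Put $\Delta:=F^t(x+h)-F^t(x)$ and $r':=G_{F^t}(x+h)$. Then

$$\|r'-r\|\le\|\Delta\|\le\kappa\tau\|r\|\le\rho/4.$$

We choose $\omega\in\Gamma(t)$ pair by pair.

If $r_i>0$, take $\omega_{j,i}:=\theta_{j,i}$. By (5),

$$r_i'\le\sum_j\omega_{j,i}(a_{j,i}+\Delta_{j,i})\le r_i+\eta+\sum_j\omega_{j,i}\Delta_{j,i}.$$

If $r_i\le0$, put the whole weight on an index $j_0$ with $r_i'=a_{j_0,i}+\Delta_{j_0,i}$. This is admissible, because $a_{j_0,i}\le r_i+2\|\Delta\|\le r_i+\rho$. Since $a_{j_0,i}\ge r_i$, we obtain

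$$r_i'\ge r_i+\sum_j\omega_{j,i}\Delta_{j,i}.$$

Multiply these inequalities by $r_i$ and sum over $i$. With $\lambda:=\lambda(t,\omega)$, we get from (3), (6) and $\|\lambda\|\le\|r\|$ that

$$r^T(r'-r)\le\lambda^T\Delta+\eta\sqrt k\,\|r\|\le\lambda^TAh+2\rho\tau\|r\|^2\le-(\sigma+\rho)\tau\|r\|^2.$$

Since $\kappa^2\tau=\rho$, it follows that

$$\|r'\|^2\le\big(1-2(\sigma+\rho)\tau+\kappa^2\tau^2\big)\|r\|^2\le(1-\tau\sigma)^2\|r\|^2.$$

This proves (4).

*Step 4: Iteration.* Since $G_F$ vanishes on $K$, there is $\delta\in(0,\delta_0)$ such that

$$\|G_{\tilde F}(z)\|\le\min\{\delta_0,\ \sigma(\delta_0-\delta)\}\qquad\text{for all }\tilde F\in U_\delta(F),\ z\in K_\delta.$$

Start with $x_0:=x$ and put $x_{m+1}:=x_m+h_m$, where $h_m$ satisfies (4) for $x_m$. Let $r_m$ be the residual of $x_m$. By induction,

$$\|r_m(t)\|\le(1-\tau\sigma)^m\|r_0(t)\|,\qquad\|x_m(t)-x_0(t)\|\le\tau\sum_{l<m}\|r_l(t)\|\le\frac{\|r_0(t)\|}{\sigma}.$$

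So $x_m$ stays in $K_{\delta_0}$, its residual is at most $\delta_0$, and the construction can be continued. The sequence $(x_m)$ converges uniformly. Its limit $\hat x$ is continuous and satisfies (1). □

**Corollary 3.1 ($q$-stability under $\mathrm{MFC}_q$)** *If $\mathrm{MFC}_q$ holds at $\bar x$, then $M[F]$ is $q$-stable at $\bar x$.*

**Proof.** Take $0<\sigma<\sigma_q(\bar x)$, and let $\delta$ be given by Theorem 3.2 for $K=\{\bar x\}$. Let $F'\in U_\delta(F)$, $x'\in M[F']\cap B(\bar x,\delta)$, and let $W$ be a neighborhood of $x'$.

For small $\delta'>0$ we have $W':=B(x',\delta')\subset B(\bar x,\delta)$ and $U_{\delta'}(F')\subset U_\delta(F)$. Since $G_{F'}(x')=0$, we may also assume that the closed ball with center $z$ and radius $\|G_{\tilde F}(z)\|/\sigma$ lies in $W$ for all $z\in W'$ and $\tilde F\in U_{\delta'}(F')$.

Let $p\le q$. A continuous map $\mathbb S^{p-1}\to M[\tilde F]\cap W'$ extends to a continuous $x:\mathbb B^p\to W'$, because $W'$ is convex. Apply Theorem 3.2 with $T=\mathbb B^p$ and $F^t\equiv\tilde F$. The resulting $\hat x$ takes values in $M[\tilde F]\cap W$ and agrees with $x$ on $\mathbb S^{p-1}$. □

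For affine data the conclusion is global.

**Corollary 3.2 (Linear complementarity constraints)** *Let $A\in\mathbb R^{2k\times n}$ satisfy $\ker A^T\cap\Lambda_q=\{0\}$. Then, for every $c\in\mathbb R^{2k}$, the set $M_c:=\{x\mid Ax+c\in\Omega\}$ is nonempty and $(q-1)$-connected.*

**Proof.** The map $x\mapsto Ax$ satisfies $\mathrm{MFC}_q$ at $0$. For $0\le p\le q$, extend a given continuous map $\mathbb S^{p-1}\to M_c$ to a continuous $x:\mathbb B^p\to\mathbb R^n$. For small $s>0$, Theorem 3.2 applies to $sx$ and the data $z\mapsto Az+sc$. Since $M_{sc}=sM_c$, the map $\hat x/s$ is an extension with values in $M_c$. □

Example 2.2 with $k=2q+2$ shows that $M_c$ need not be $q$-connected. A special case of the corollary is a system $Q|z|=c$ with $Q$ of full row rank, written as $\min\{u_i+z_i,u_i-z_i\}=0$ on the affine space $Qu=c$. There the hypothesis says that every nonzero vector in the row space of $Q$ has more than $q$ positive entries. This is Gale's criterion for neighborliness, and the conclusion corresponds to the known connectivity of intersections of diagonal quadrics (cf. [5]).

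**Theorem 3.3 (Global stability of homotopy groups)** *Let $M[F]$ be nonempty and compact, and let $\mathrm{MFC}_q$ hold at all of its points, where $q\ge1$. Let $V\supset M[F]$ be open and bounded. Then there is $\varepsilon>0$ such that, for every $\tilde F\in U_\varepsilon(F)$, the path components of $M[\tilde F]\cap V$ are in bijection with those of $M[F]$. Corresponding components have isomorphic homotopy groups $\pi_p$ for $1\le p<q$.*

**Proof.** By lower semicontinuity, $\sigma_q$ has a positive minimum on $K:=M[F]$. Take $\sigma$ and $\delta$ as in Theorem 3.2, with $\delta$ so small that $K_{2\delta}\subset V$. Choose $0<\varepsilon\le\min\{\delta,\sigma\delta\}$ such that $\|G_F\|\ge\varepsilon$ on $\overline V\setminus K_\delta$. For $\tilde F\in U_\varepsilon(F)$ put $H^s:=(1-s)F+s\tilde F$ and

$$E:=\{(s,x)\in[0,1]\times V\mid x\in M[H^s]\}\subset[0,1]\times K_\delta.$$

We have the following lifting property.

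$(*)$ Let $T$ be metrizable with $\dim T\le q$, and let $(s,x):T\to E$ and $s':T\to[0,1]$ be continuous. Then there is a continuous $(s',\hat x):T\to E$ with $\hat x(t)=x(t)$ whenever $s'(t)=s(t)$.

Indeed, apply Theorem 3.2 to $x$ and $F^t:=H^{s'(t)}$. The residual is less than $\varepsilon$ in norm, so $\hat x(t)\in K_{2\delta}\subset V$. The residual vanishes where $s'=s$.

Let $e\in\{0,1\}$, let $E_e$ be the fiber of $E$ over $s=e$, and let $0\le p<q$. Given a continuous $(s,x):\mathbb B^p\to E$, use $(*)$ on $\mathbb B^p\times[0,1]$ with $s'(u,t):=(1-t)s(u)+te$. This deforms the map into $E_e$ and keeps fixed all values that already lie in $E_e$. So the inclusion $E_e\subset E$ is surjective on $\pi_p$.

Next, use $(*)$ on $\mathbb B^{p+1}$ with $s'\equiv e$. It shows that a map $\mathbb S^p\to E_e$ which extends over the ball in $E$ also extends in $E_e$. So the inclusion is injective on $\pi_p$.

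Thus both inclusions $E_0\subset E\supset E_1$ are bijective on $\pi_p$ for $0\le p<q$ and all base points. Finally, $E_0\cong M[F]$ and $E_1\cong M[\tilde F]\cap V$. □

## 4 Necessity part

We first recall how a lower bound on the dimension produces zeros that cannot be removed.

**Lemma 4.1** *Let $T$ be metrizable with $\dim T\ge p\ge1$. Then there is a bounded continuous $\varphi:T\to\mathbb R^p$ such that every continuous $\psi:T\to\mathbb R^p$ with $\sup_T\|\psi-\varphi\|\le1$ has a zero.*

**Proof.** By Theorem 3.1 there are a closed set $Z\subset T$ and a continuous $g:Z\to\mathbb S^{p-1}$ that does not extend to $T$. Let $\varphi$ be a bounded Tietze extension of $2g$. Choose a continuous $\chi:T\to[0,1]$ with $\chi=1$ where $\|\varphi\|\ge2$ and $\chi=0$ where $\|\varphi\|\le3/2$. If $\psi$ had no zero, then $\psi':=\chi\varphi+(1-\chi)\psi$ would have none either, and $\psi'/\|\psi'\|$ would extend $g$. □

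**Theorem 4.1 (Exact modulus of $T$-regularity)** *Let $\bar x\in M[F]$, and let $T$ be a nonempty metrizable space with $\dim T=q$. Then*

$$\operatorname{reg}_T(\bar x)=1/\sigma_q(\bar x).$$

*In particular, $T$-regularity at $\bar x$ is equivalent to $\mathrm{MFC}_q$. The same is true if Definition 1.2 is restricted to shifts $F^t=F+c(t)$ with $c(t)\in\mathbb R^{2k}$.*

**Proof.** Theorem 3.2 gives "$\le$". For the converse, assume $T$-regularity for shifts with a constant $L$. We show that $L\sigma_q(\bar x)\ge1$.

Put $A:=DF(\bar x)$. Choose $\lambda\in\Lambda_q(\bar x)$ such that $y:=y(\lambda)$ has norm $1$ and $\|A^T\lambda\|=\sigma_q(\bar x)$. Let $P:=P(\lambda)$ and $R:=2(\|A\|+1)L$. If $P\ne\emptyset$, take $\varphi:T\to\mathbb R^P$ from Lemma 4.1, which applies because $|P|\le\dim T$. Define a bounded continuous map $e:T\to\mathbb R^{2k}$ as follows.

- If $i\in P$, put $e_{1,i}:=R\varphi_i^+$ and $e_{2,i}:=R\varphi_i^-$.
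- If $y_i>0$ and $i\notin P$, put $e_{j,i}:=0$ for the index $j$ with $\lambda_{j,i}>0$, and $e_{j',i}:=R$ for the other index $j'$.
- If $y_i\le0$, put $e_{1,i}:=e_{2,i}:=0$.

For $s>0$ consider

$$F^t_{j,i}:=F_{j,i}+s\big(y_i+e_{j,i}(t)\big),\qquad x(t)\equiv\bar x.$$

We have $e\ge0$, and for each $t$ every pair contains an active index with $e_{j,i}(t)=0$. Hence $G_{F^t}(\bar x)=sy$ for all $t$.

For small $s$ we therefore obtain a continuous $\hat x$ with $\hat x(t)\in M[F^t]$ and $\|\hat x(t)-\bar x\|\le Ls$. Put $\Delta(t):=F(\hat x(t))-F(\bar x)$. Again for small $s$, we have $\|\Delta(t)\|\le Rs/2$ on $T$.

For $i\in P$ define

$$\psi_i(t):=\frac{F^t_{1,i}(\hat x(t))-F^t_{2,i}(\hat x(t))}{Rs}=\varphi_i(t)+\frac{\Delta_{1,i}(t)-\Delta_{2,i}(t)}{Rs}.$$

Then $\|\psi-\varphi\|\le1$, so $\psi$ has a zero $t$. If $P=\emptyset$, let $t\in T$ be arbitrary. We claim that at this parameter

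$$\lambda_{j,i}\Delta_{j,i}\le-s\,\lambda_{j,i}y_i\qquad\text{for all }j,i. \tag{7}$$

It suffices to consider $\lambda_{j,i}\ne0$. Then $F_{j,i}(\bar x)=0$, so that $F^t_{j,i}(\hat x(t))=\Delta_{j,i}+sy_i+se_{j,i}$.

*Case (a): $i\in P$.* Both functions of the pair have the same value at $\hat x(t)$, so both vanish. Hence $\Delta_{j,i}\le-sy_i$, while $\lambda_{j,i}>0$.

*Case (b): $y_i>0$ and $i\notin P$.* The other function of the pair is at least $Rs/2>0$ at $\hat x(t)$. So $F^t_{j,i}(\hat x(t))=0$, that is, $\Delta_{j,i}=-sy_i$.

*Case (c): $y_i<0$.* Feasibility gives $\Delta_{j,i}\ge-sy_i$, while $\lambda_{j,i}<0$.

This proves (7). Summing over all indices, we obtain

$$s=s\|y\|^2\le-\lambda^T\Delta\le\|A^T\lambda\|\,Ls+o(s).$$

Dividing by $s$ and letting $s\to0$ gives $1\le L\sigma_q(\bar x)$. □

The last theorem assumes no metric estimate. It shows that the topological property alone forces $\mathrm{MFC}_q$.

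**Theorem 4.2 (Characterization of $q$-stability)** *The set $M[F]$ is $q$-stable at $\bar x\in M[F]$ if and only if $\mathrm{MFC}_q$ holds at $\bar x$.*

**Proof.** Sufficiency is Corollary 3.1. Suppose that $\mathrm{MFC}_q$ fails, and take $\lambda$ from Lemma 2.1. Write $I:=I(\lambda)$, $J:=J(\lambda)$, $P:=P(\lambda)$, $p:=|P|\le q$ and $A:=DF(\bar x)$. For any $\delta>0$ we construct $F'\in U_\delta(F)$ such that $(F',\bar x)$ does not have the $q$-filling property.

Let $\chi$ be a smooth function with compact support that equals $1$ near $0$. As $\varepsilon\to0$, the map

$$x\mapsto\chi\Big(\frac{x-\bar x}{\varepsilon}\Big)\big(F(\bar x)+A(x-\bar x)-F(x)\big)$$

tends to $0$ in the $C^1$-norm. Add this map to $F$ for a small $\varepsilon$, and add a small positive constant to every component with index outside $J$. We obtain $F'\in U_\delta(F)$ and a ball $W$ around $\bar x$ on which

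$$F'_J(x)=A_J(x-\bar x),\qquad F'_{j,i}(x)>0\ \text{ for }(j,i)\notin J.$$

Here the subscript $J$ selects the components or rows in $J$. In particular, $\bar x\in M[F']$.

For $s>0$ put $\tilde F:=F'+s\lambda$. Since $\lambda$ is supported on $J$ and $A^T\lambda=0$,

$$\lambda^T\tilde F(x)=s\|\lambda\|^2>0\qquad\text{for all }x\in W. \tag{8}$$

Let $x\in M[\tilde F]\cap W$. In a pair $i\notin I$, the function with index outside $J$ is positive, so the function with index in $J$ vanishes. These pairs contribute nothing to (8). The pairs $i\in I\setminus P$ contribute nonpositive terms. Consequently, some pair $i\in P$ has one positive value, and its other value is zero.

If $p=0$, this shows that $M[\tilde F]\cap W=\emptyset$ for all $s>0$, and the filling property fails.

If $p\ge1$, it shows that

$$d(x):=\big(\tilde F_{1,i}(x)-\tilde F_{2,i}(x)\big)_{i\in P}$$

maps $M[\tilde F]\cap W$ into $\mathbb R^P\setminus\{0\}$. In this case $I\ne\emptyset$. By Lemma 2.1, the range of $A_J$ is the orthogonal complement of $\lambda_J$ in $\mathbb R^J$. Let $S$ be a linear right inverse of $A_J$ on this complement.

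For $u\in\mathbb S^{p-1}\subset\mathbb R^P$, define $w(u)\in\mathbb R^J$ by $w_{1,i}:=u_i^+$ and $w_{2,i}:=u_i^-$ for $i\in P$, with all other entries zero. Then $\lambda_J^Tw(u)>0$. Put

$$\alpha(u):=\frac{\|\lambda\|^2}{\lambda_J^Tw(u)},\qquad\gamma(u):=\bar x+s\,S\big(\alpha(u)w(u)-\lambda_J\big).$$

The map $\gamma$ is well defined and continuous, and it tends to $\bar x$ uniformly as $s\to0$. For small $s$ we have $\tilde F_J(\gamma(u))=s\alpha(u)w(u)$. Hence $\gamma(u)\in M[\tilde F]$ and $d(\gamma(u))=s\alpha(u)u$.

Given any $W'$ and $\delta'$, choose $s$ so small that $\tilde F\in U_{\delta'}(F')$ and $\gamma$ takes values in $W'$. If $\gamma$ had a continuous extension $\bar\gamma:\mathbb B^p\to M[\tilde F]\cap W$, then $d\circ\bar\gamma/\|d\circ\bar\gamma\|$ would be a retraction of $\mathbb B^p$ onto $\mathbb S^{p-1}$. No such retraction exists. □

Combining Theorems 2.1, 4.1 and 4.2, we obtain characterizations of MFC itself.

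**Corollary 4.1 (MFC via connectivity)** *For $\bar x\in M[F]$ and $q^*=\lfloor\min\{k,n-k+1\}/2\rfloor$, the following are equivalent:*

*(A) MFC holds at $\bar x$.*

*(B) $M[F]$ is $q^*$-stable at $\bar x$.*

*(C) $M[F]$ is $q$-stable at $\bar x$ for every $q$.*

*(D) The constraints are $T$-regular at $\bar x$ for some nonempty metrizable $T$ with $\dim T\ge q^*$.*

*(E) The constraints are $T$-regular at $\bar x$ for every nonempty metrizable $T$.*

*In particular, if $k\le3$ or $n\le k+2$, then MFC is equivalent to $1$-stability and to $[0,1]$-regularity.* □

By Example 2.2, the number $q^*$ in (B) and (D) cannot be lowered for any $n$ and $k$ with $q^*\ge1$.

Theorem 3.2 yields only a continuous map $\hat x$. We do not know whether, under $\mathrm{MFC}_q$, it can be chosen Lipschitz when $T=\mathbb B^q$ and the maps $x$ and $t\mapsto F^t$ are Lipschitz.
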